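# The Limits of Open-Loop Rebalancing in Robotic Mobility-on-Demand Systems: a Cubic Loss Law and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Pavone rebalance a fleet of $m$ robotic vehicles with Poisson streams of virtual passengers, and thereby lose a fraction of customers of order $1/m$. We determine how far any open-loop schedule of virtual passengers can improve on this in their model (Poisson demand, exponential travel times, uncongested roads). The network is fixed and the total demand rate is $\Lambda\ge1$. The fleet is large, and exceeds by a fixed factor the number of vehicles needed on the road. We prove that the least possible loss is $\Theta(\Lambda/m^3)$. With $\delta$ units of extra empty driving per customer, we achieve loss $O(\Lambda/m^3+e^{-c\delta m}/m)$. This trade-off is optimal, up to constant factors in front and in the exponent, if the optimal rebalancing flows have two sinks with direct demand between them in both directions. With a single sink and fixed demand, the least loss at no extra cost is instead $m^{-2}$, up to logarithmic factors.

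## I. Introduction

In an autonomous mobility-on-demand (MOD) system, vehicles pile up at popular destinations and must be driven back empty. Zhang and Pavone [1] model these empty trips by *virtual passengers*, who arrive independently of the real ones and are dropped when they find no vehicle. With Poisson virtual passengers the system is a closed Jackson network, and a linear program gives the cheapest rates that equalize vehicle availability.

Policies with constant rates are now well understood. Related product-form models appear in [2], [3]. Approximation guarantees are proved in [3], [4], fluid optimality in [5], and fleet-sizing rules in [6]. The exact worst-case ratio between static and dynamic pricing is found in [7]. In the model of [1], every choice of constant rates loses a fraction $\Omega(1/m)$ of the customers.

Less is known about policies that depend on time but not on the state. The closest result is due to Banerjee, Kanoria and Qian [8], for a dispatch model with instantaneous trips and no empty repositioning. There, feedback makes the loss exponentially small under a resource pooling condition, while every state-independent policy, even a time-varying one, loses $\Omega(1/m^2)$. Periodically restoring stations to target levels is also a familiar policy [9], but it requires observing the inventories. We know of no earlier open-loop policy for the model of [1] with loss $o(1/m)$.

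*Statement of contributions:* We keep the model of [1] and allow virtual passengers to arrive according to an arbitrary timetable drawn up in advance. The network is fixed, and the fleet is large and includes a fixed proportion of spare vehicles. We obtain three results.

First, the least loss is $\Theta(\Lambda/m^3)$. At fixed demand, loss $\varepsilon$ therefore takes $\Theta(\varepsilon^{-1/3})$ vehicles instead of $\Theta(\varepsilon^{-1})$. When demand is proportional to the fleet, the loss falls from order $1/m$ to order $1/m^2$. The construction uses a *carousel*, a sequence of batch trips that tops up every station without knowing which ones are short.

Second, we determine the price of this improvement. Call a station a *sink* if no optimal solution of the linear program sends vehicles out of it. Suppose that two sinks have direct demand between them in both directions. Then the policy of [1] is order-optimal among all timetables whose cost is at most the value of the linear program. Reaching loss $O(\Lambda/m^3)$ takes $\Theta((\log m)/m)$ extra empty driving per customer.

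Third, the number of sinks matters. With one sink and fixed demand, the least loss at no extra cost is $m^{-2}$ up to logarithmic factors.

*Organization:* Section II collects standard tools, and Section III states the problem. Section IV proves the lower bounds, and Section V constructs the timetable. Section VI treats networks with one sink, and Section VII concludes. The lemmas are proved in the Supplemental Material.

## II. Background Material

Given $T_{ij}>0$ for $i\ne j$ and a vector $d$ with $\sum_i d_i=0$, consider the minimum cost flow problem

$$\min_{\beta\ge0}\ \sum_{i\ne j}T_{ij}\beta_{ij}\quad\text{subject to}\quad\sum_{j\ne i}(\beta_{ij}-\beta_{ji})=d_i\ \text{ for all }i.\tag{1}$$

By strict complementarity [10], there are an optimal solution $\beta^*$ and potentials $\phi$ with the following properties. The optimal value is $\sum_i\phi_id_i$. The reduced costs $\bar T_{ij}=T_{ij}-\phi_i+\phi_j$ are nonnegative, and $\bar T_{ij}=0$ if and only if $\beta^*_{ij}>0$.

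We call the arcs with $\beta^*_{ij}>0$ *efficient*. They are exactly the arcs used by some optimal solution. They form an acyclic graph, since $\phi$ strictly decreases along them. A sink is a node with no outgoing efficient arc.

We also use two probabilistic facts. Every atom of a Poisson variable of mean $\theta$ has mass at most $\theta^{-1/2}$. Next, let $M$ be a signed sum of compensated counting processes with no common jumps and total intensity at most $r$. For every finite stopping time $\sigma$, the Bernstein inequality for martingales [11] gives

$$\mathbb P\Big(\sup_{v\le t}|M(\sigma+v)-M(\sigma)|\ge x\ \Big|\ \mathcal F_\sigma\Big)\le2\exp\Big(-\frac{x^2}{2(rt+x)}\Big).\tag{2}$$

## III. Model Description and Problem Formulation

### A. Model

As in [1], there are $N\ge2$ stations and $m$ vehicles. Customers from $i$ to $j$ arrive in independent Poisson streams of rates $\lambda_{ij}=\lambda_ip_{ij}$. Here $\lambda_i>0$, and $(p_{ij})$ is an irreducible stochastic matrix with zero diagonal. A trip from $i$ to $j$ takes an exponential time of mean $T_{ij}=1/\mu_{ij}$. The initial placement of the vehicles is arbitrary.

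An *order* $(t,i,j)$ is a virtual passenger who asks at time $t$ to go from $i$ to $j\neq i$. A *timetable* is a locally finite, possibly random list of orders, independent of the customers and travel times. Simultaneous orders are processed as listed.

Customers and orders are both called *requests*. A request is served if its station holds a vehicle, and is lost otherwise. Each request carries its own independent travel time.

Let $X_i(t)$ be the number of vehicles parked at $i$, and $Y_{ij}(t)$ the number traveling from $i$ to $j$. Both are right-continuous. Define

$$V_i=X_i+\sum_jY_{ji},\qquad I_i(t)=\int_0^t\mathbf 1\{X_i(v)=0\}\,dv .$$

Let $L(u,t]$ count the customers lost in $(u,t]$. Let $D_{ij}(t)$ count the orders from $i$ to $j$ served by time $t$. Since customer arrivals are Poisson,

$$\mathbb E L(0,t]=\sum_i\lambda_i\,\mathbb E I_i(t).\tag{3}$$

### B. Problem formulation

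Put $\Lambda=\sum_i\lambda_i$. The *loss* and the *cost* of a timetable are

$$\varepsilon=\limsup_{t\to\infty}\frac{\mathbb E L(0,t]}{\Lambda t},\qquad\kappa=\limsup_{t\to\infty}\frac{\sum_{ij}T_{ij}\,\mathbb E D_{ij}(t)}{\Lambda t}.$$

Thus $\kappa$ is the empty driving time per customer, and $\Lambda\kappa$ is the mean number of rebalancing vehicles.

The linear program of [1] is (1) with $d_i=\sum_j(\lambda_{ji}-\lambda_{ij})$. Write its value as $\Lambda\kappa^*$. The policy of [1] issues Poisson orders at optimal rates, such as $\beta^*_{ij}$, and has cost at most $\kappa^*$.

> **Open-Loop Loss Problem:** For $\delta\in[0,\infty]$, find the infimum $\varepsilon^*(\delta)$ of the loss over all timetables of cost at most $\kappa^*+\delta$.

By the *network* we mean the data $N$, $\lambda_i/\Lambda$, $p_{ij}$ and $T_{ij}$. Let $q_{ij}=\lambda_{ij}+\beta^*_{ij}$, and let $\rho=\sum_{ij}q_{ij}T_{ij}$ be the number of vehicles needed on the road. We fix the network and a number $\eta>0$, and assume throughout that

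$$\Lambda\ge1,\qquad m\ge(1+\eta)\rho,\qquad m\ge m_0.\tag{4}$$

The threshold $m_0$, the positive constants $c,C$, and all implied constants depend only on the network and $\eta$. In particular $\Lambda\le Cm$, and the spare fleet $s=m-\rho$ is at least $cm$. We write $\|\cdot\|$ for the maximum norm and read vector inequalities entrywise.

Two comments relate this problem to [1]. First, we do not require exactly equal availabilities. By (3), loss $\varepsilon$ guarantees availability at least $1-C\varepsilon$ at every station.

Second, all constant Poisson rates give $\varepsilon\ge c/m$. Indeed, the stationary law then has product form, with a factor $\gamma_i^{x_i}$ for station $i$ [1]. Take $i$ with the least $\gamma_i$. Moving one vehicle from $i$ to a fixed other station is injective and does not decrease probability. The marginal law of $X_i$ is therefore nonincreasing, and $\mathbb P(X_i=0)\ge1/(m+1)$.

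## IV. Lower Bounds

### A. The cubic floor

Fluctuations accumulated over about $m^2$ customers must empty some station. This diffusive scale also underlies the bound in [8]. Here, however, a timetable can make the empty spell very short.

**Theorem IV.1 (Cubic floor).** *Under (4), every timetable has loss at least $c\Lambda/m^3$.*

*Proof.* Condition on the timetable, and pick $k,l$ with $\lambda_{kl}>0$. Let $h=C_1m^2/\Lambda$.

If no station is empty during $[u,u+h]$, then all requests in $(u,u+h]$ are served. The number of requests to $k$ minus the number from $k$ then equals $V_k(u+h)-V_k(u)$, which lies in $[-m,m]$. The number of customers from $k$ to $l$ is Poisson and independent of the other counts. Hence this event has probability at most $(2m+1)/\sqrt{\lambda_{kl}h}\le1/2$, for a suitable constant $C_1$.

So with probability at least $1/2$, some station is empty at a time in $[u,u+h]$. Vehicles reach that station with intensity at most $m\max_{ij}\mu_{ij}$. From the first such time, its expected empty time over the next $h$ time units is at least $c/m$. Thus

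$$\sum_i\mathbb E\,[I_i(u+2h)-I_i(u)]\ge c/m\quad\text{for every }u.$$

By (3), $\varepsilon\ge c/(mh)$. ∎

### B. The price of beating $1/m$

The second bound is harder, because a timetable reacts to the state through the orders that are lost. A bound on its average cost says little about what it does during a rare surge of demand. We therefore compare sample paths with and without a surge, on all time scales. We need three lemmas.

**Lemma IV.2 (Cost identity).** *For every timetable,*

$$\sum_{ij}\bar T_{ij}\,\mathbb ED_{ij}(t)=\sum_{ij}T_{ij}\,\mathbb ED_{ij}(t)-\Lambda\kappa^*t+O\big(m+\mathbb EL(0,t]\big).$$

*Hence, at cost at most $\kappa^*+\delta$, orders on inefficient arcs are served at a long-run rate of at most $C\Lambda(\delta+\varepsilon)$.*

**Lemma IV.3 (Effect of a surge).** *Let $i\ne k$, and consider a sample path on which no request is lost at $k$ during $(u,t)$. Let $S$ be the number of orders it serves at $i$ during $(u,t]$. Insert $n$ extra customers from $i$ to $k$ during $(u,t]$. The new path loses at least $n-S-X_i(t)$ customers during $(u,t]$, where $X_i(t)$ refers to the original path.*

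**Lemma IV.4 (Likelihood of a surge).** *Let $\mathbb P'$ be the law obtained by inserting $n$ customers from $i$ to $k$ at independent uniform times in a fixed interval of length $h$. If $\lambda_{ik}>0$, then every event $A$ satisfies*

$$\mathbb P'(A)\le e^{n^2/(2\lambda_{ik}h)}\,\mathbb P(A)^{1/2}.$$

**Theorem IV.5 (Loss versus cost).** *Assume (4), and suppose that two sinks, say $1$ and $2$, satisfy $p_{12}p_{21}>0$. Then for all $\delta\ge0$,*

$$\varepsilon^*(\delta)\ge c\,e^{-C\delta m}/m .$$

*Proof.* Take a timetable of cost at most $\kappa^*+\delta$. We may assume that $\varepsilon\le1/m$. We may also assume that $\delta\le m^{-1/2}$, since otherwise Theorem IV.1 gives the claim.

Let $S(u,t]$ count the orders served at stations $1$ and $2$. All of them use inefficient arcs. By Lemma IV.2, their long-run rate is at most $\Lambda\omega$, where $\omega=C(\delta+1/m)$.

The rest of the proof does not depend on the mean travel times, so rescale time to make $\Lambda=1$. Put $\lambda=\min(\lambda_{12},\lambda_{21})$. Write $\langle f\rangle=\limsup_t t^{-1}\int_0^tf(u)\,du$. This average is subadditive, and

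$$\langle\mathbb EL(u,u+h]\rangle\le\varepsilon h,\qquad\langle\mathbb ES(u,u+h]\rangle\le\omega h,\qquad\langle\sqrt f\rangle\le\sqrt{\langle f\rangle}.$$

Let $\Gamma(u)$ be the time from $u$ to the next lost request at station $1$ or $2$. We split according to its size.

If $\Gamma(u)\le1/8$, then one of the two stations is empty at time $u$, or serves a request during $(u,u+1/8]$. Therefore

$$\langle\mathbb P(\Gamma(u)\le1/8)\rangle\le C\varepsilon+\tfrac18+\tfrac\omega8.\tag{5}$$

Let $a=\sqrt{C_2(1+\delta m)}$, with $C_2\ge9$ to be chosen. Let $H$ be the least power of two with $a\sqrt H\ge4m$. Then $H\ge1$ and $\sqrt H\le6m/a$. The event $\{\Gamma(u)>1/8\}$ is covered by the following events.

- For $h\in\{1/8,1/4,\dots,H/2\}$ and $i\in\{1,2\}$, let $A_{h,i}$ be the event that $h<\Gamma(u)\le2h$ and a request is lost at $i$ at time $t=u+\Gamma(u)$.
- Let $A_{H,1}=\{\Gamma(u)>H\}$. For this event put $t=u+H$.

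Fix one of these events. Let $k$ be the other sink, and let $n=\lceil a\sqrt h\,\rceil\le2a\sqrt h$. On $A_{h,i}$, no request is lost at $k$ during $(u,t)$. Also $X_i(t)\le n/4$, since $X_i(t)=0$ in the first case and $n\ge4m$ in the second.

Insert $n$ customers from $i$ to $k$ uniformly in $(u,u+h]$. If $A_{h,i}$ occurs and $S(u,u+2h]\le n/4$, then by Lemma IV.3 the new path loses at least $n/2$ customers in $(u,u+2h]$. Lemma IV.4 and Markov's inequality give

$$\mathbb P(A_{h,i})\le\frac{4\,\mathbb ES(u,u+2h]}{n}+e^{2a^2/\lambda}\Big(\frac{2\,\mathbb EL(u,u+2h]}{n}\Big)^{1/2}.$$

Averaging over $u$,

$$\langle\mathbb P(A_{h,i})\rangle\le\frac{8\omega\sqrt h}{a}+e^{2a^2/\lambda}\Big(\frac{4\varepsilon\sqrt h}{a}\Big)^{1/2}.$$

Both terms grow geometrically along the dyadic scales, so their sums are at most a constant times their values at $H$. Adding (5), we obtain

$$1\le\tfrac18+C(\varepsilon+\omega)+\frac{C\omega m}{a^2}+Ce^{2a^2/\lambda}\sqrt{\varepsilon m},$$

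with $C$ independent of $C_2$. Since $\omega m\le C(1+\delta m)$, a large $C_2$ makes the third term at most $1/4$. The second term is at most $1/8$ for large $m$. Hence $\varepsilon m\ge c\,e^{-4a^2/\lambda}$, as claimed. ∎

## V. An Order-Optimal Timetable

### A. Carousels

Index the stations cyclically. In a *round of depth $b$*, every station $i$ simultaneously receives $b$ orders with destination $i+1$. In the absence of other traffic, a round changes the vector $x$ of parked vehicles into

$$\Phi_b(x)_i=(x_i-b)^++\min(x_{i-1},b).$$

**Lemma V.1 (Topping up).** *The map $\Phi_b$ is 2-Lipschitz, and $\min_i\Phi_b(x)_i\ge\min(b,\min_ix_i)$. If $x\ge0$ and $\sum_ix_i\ge Nb$, then $\Phi_b^N(x)\ge b$.*

So $N$ rounds raise every station to level $b$. If all stations start above $b$, none is emptied. If a station is emptied, a convoy from its predecessor is typically on the way, and the first vehicle arrives within time $O(1/m)$.

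Put $W=m^{1/2}$. A *carousel of depth $b$* starting at $u$ consists of $N$ such rounds, at times $u,u+W,\dots,u+(N-1)W$. It *ends* at $u+NW$.

Let $K=8^J$, where $J$ is an integer and $K_0\le K\le\log^2m$. The constant $K_0$, a power of 8, is fixed in Lemma V.5. Define

$$B=\frac s{4N},\qquad\tau_j=\frac{m^2}{8^j\Lambda},\qquad b_j=\lfloor(1+2^{-j})B\rfloor\qquad(0\le j\le J),$$

and put $\tau=\tau_J$. Note that $\tau\ge cm/\log^2m$ is much larger than $NW$.

> **Carousel timetable:** Issue Poisson orders at rates $\beta^*_{ij}$ at all times. In addition, start a carousel at every positive multiple of $\tau$. Its *level* is the least $j$ such that its starting time is a multiple of $\tau_j$, and its depth is $b_j$.

Frequent carousels are thus slightly shallower than rare ones. They protect against large fluctuations but seldom empty a station themselves.

### B. Dynamics

Call customers and Poisson orders *background requests*. Their rates $q_{ij}$ are balanced: $q_i:=\sum_jq_{ij}=\sum_jq_{ji}$. Define

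$$\xi_{ij}=Y_{ij}-q_{ij}T_{ij},\qquad Z_i=X_i+\sum_j\xi_{ji},\qquad(Rf)_i=q_if_i-\sum_jq_{ji}f_j .$$

Then $|\xi_{ij}|\le m$ and $\sum_iZ_i=s$.

Let $M^d_{ij}$ be the compensated count of served background requests from $i$ to $j$. Let $M^a_{ij}$ be the compensated count of completed trips on that road. Put $M_i=\sum_j(M^d_{ji}-M^d_{ij})$. If no round occurs in $(u,t]$, then

$$Z(t)=Z(u)+M(t)-M(u)+R\,(I(t)-I(u)),\tag{6}$$

$$\xi_{ij}(t)=e^{-\mu_{ij}(t-u)}\xi_{ij}(u)+\int_u^te^{-\mu_{ij}(t-v)}\,d\big(M^d_{ij}-M^a_{ij}-q_{ij}I_i\big)(v).\tag{7}$$

A round in which all orders are served leaves $Z$ unchanged.

Put $\nu=m^{4/5}$, and fix a time interval $\mathcal J$ of length at most $3m^2$. Let $\mathcal G$ be the event that each $M^d_{ij}$ and $M^a_{ij}$ oscillates by at most $\nu$ on every subinterval of $\mathcal J$ of length at most $W$. All intensities are at most $Cm$, so (2) and a union bound give

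$$\mathbb P(\mathcal G^c)\le Cm^2e^{-cm^{1/10}}\le m^{-10}.$$

On $\mathcal G$, the martingale terms in (6) and (7) are $O(\nu)$ whenever $t-u\le W$. For (7), this follows by integration by parts. In Lemmas V.3 to V.5, all times lie in $\mathcal J$, and the state at the start of $\mathcal J$ is arbitrary.

The next lemma is a form of the classical minimality property of the reflection map for queueing networks (see [12]).

**Lemma V.2 (Empty time).** *Suppose that $\sum_ix_i\ge N$ and $X(v)\ge x+R(I(v)-I(u))$ for all $v\in[u,t)$. Then*

$$\Lambda\|I(t)-I(u)\|\le C\sum_i(1-x_i)^+ .$$

*This holds for any irreducible rates $q_{ij}$, with $q_i=\sum_jq_{ij}$ and with $C$ depending only on the ratios $q_{ij}/\Lambda$.*

**Lemma V.3 (Roads settle).** *On $\mathcal G$, if no round occurs in $(t-W,t)$, then $\xi(t-)=O(\nu)$.*

**Lemma V.4 (One round).** *Let a round of depth $b\le2B$ occur at $u$, with no other round in $(u-W,u+W)$. Put $x=X(u-)$, $y_i=\min(x_i,b)$ and $g_i(t)=e^{-\mu_{i-1,i}(t-u)}$. On $\mathcal G$ we have $\Lambda\|I(u+W)-I(u)\|=O(\nu)$, and for $t\in[u,u+W)$,*

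$$\xi_{ji}(t)=\mathbf 1\{j=i-1\}\,y_{i-1}g_i(t)+O(\nu),$$

$$X_i(t)=x_i-y_i+y_{i-1}(1-g_i(t))+O(\nu).$$

In particular, a round maps $x$ to $\Phi_b(x)+O(\nu)$. By Lemma V.3, a carousel starts with $s+O(\nu)\ge Nb$ parked vehicles. Lemma V.1 then shows that, on $\mathcal G$,

$$Z\ge b-O(\nu)\quad\text{at the end of every carousel of depth }b.\tag{8}$$

**Lemma V.5 (Between carousels).** *There is a constant $K_0$ such that the following holds for $K_0\le K\le\log^2m$. Let $u<t\le u+\tau$ be deterministic times with no round in $(u-W,t)$. Put $\Delta=\Lambda\|I(t)-I(u)\|$ and $\mathcal G'=\mathcal G\cap\{Z(u)\ge B/2\}$. Then*

1. *$\mathbb E[\Delta;\mathcal G]\le Cm$ and $\mathbb E[\Delta;\mathcal G']\le Cme^{-cK}$;*
2. *on $\mathcal G'$, $\Delta=0$ if $\|M(v)-M(u)\|<B/4$ for all $v\in[u,t)$.*

### C. Performance

**Theorem V.6 (Achievability).** *Under (4), for every $\delta\ge0$,*

$$\varepsilon^*(\delta)\le C\Big(\frac\Lambda{m^3}+\frac{e^{-c\delta m}}m\Big).$$

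*Proof.* A carousel contains at most $Nm$ orders. The carousel timetable therefore has cost at most $\kappa^*+Cm/(\Lambda\tau)\le\kappa^*+C_3K/m$.

To bound its loss, fix a carousel of level $j$ starting at $u\ge2\tau_0$. We estimate the empty time in the cycle $[u,u+\tau)$, using $\mathcal J=[u-2\tau_0,u+\tau_0]$. Classify each round of the carousel by the vector $x$ of parked vehicles just before it. The round is

- *safe* if $\min_ix_i\ge b_j+2^{-j-2}B$;
- *guarded* if it is not safe but $\min_ix_i\ge B/2$;
- *unguarded* otherwise.

Note that $2^{-j}B\ge cm/\log m$, which is much larger than $\nu$.

*Step 1: unguarded rounds are rare.* Let $u'$ be the end of the preceding carousel. On $\mathcal G$, (8) gives $Z(u')\ge B-O(\nu)$. By (2), outside an event of probability $Ce^{-cK}$, the process $M$ stays at distance less than $B/4$ from $M(u')$ until time $u$.

In that case Lemmas V.5 and V.3 and equation (6) give $X(u-)\ge3B/4-O(\nu)$. By Lemmas V.1 and V.4, a bound of this form holds before each of the $N$ rounds. So for each round,

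$$\mathbb P(\mathcal G,\ \text{unguarded})\le Ce^{-cK}.$$

*Step 2: rounds of high level are usually safe.* Let $j\ge1$, and now let $u'$ be the end of the last carousel of level less than $j$. Then $u+NW-u'\le\tau_{j-1}$, and all rounds in $[u',u+NW)$ have depth at most $b_j$. On $\mathcal G$, (8) gives

$$Z(u')\ge b_j+2^{-j}B-O(\nu).$$

By (2), $M$ stays within $2^{-j-1}B$ of $M(u')$ until $u+NW$, outside an event of probability

$$C\exp\big(-c\,4^{-j}m^2/(8^{-j}m^2)\big)=Ce^{-c2^j}.$$

Suppose that it does, and that $\mathcal G$ holds. Until a station first becomes empty, $I$ is constant and every round is served in full. Hence $Z\ge b_j+2^{-j-1}B-O(\nu)$ up to that time.

A round cannot be the first event to empty a station, because just before it $X=Z+O(\nu)>b_j$. Nor can a station empty between rounds, because there $X\ge Z-b_j-O(\nu)>0$ by Lemmas V.3 and V.4. So the bound on $Z$ persists, and all rounds of our carousel are safe. Consequently, for each round,

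$$\mathbb P(\text{guarded})\le Ce^{-c2^j}+m^{-10}.$$

This bound is trivial for $j=0$.

*Step 3: empty time after one round.* Let the round occur at time $v$, and consider $[v,v+W)$. By Lemma V.4, on $\mathcal G$ a safe round produces no empty time, and an unguarded round produces at most $Cm/\Lambda$.

In a guarded round, every convoy has at least $B/2$ vehicles. Vehicles arrive at station $i$ with intensity

$$r_i=\sum_l\mu_{li}Y_{li}=q_i+\sum_l\mu_{li}\xi_{li}.$$

By Lemma V.4, on $\mathcal G$ we have $r_i\ge q_i+c_1m$ on $[v,v+1]$ for a constant $c_1>0$, and $X_i>0$ on $[v+1,v+W)$. The empty time of station $i$ thus equals $I_i(\sigma)-I_i(v)$, where

$$\sigma=(v+1)\wedge\inf\{t\ge v:r_i(t)<q_i+c_1m\}.$$

We bound this quantity without conditioning on $\mathcal G$. Put $z=q_i/(q_i+c_1m)$. Before $\sigma$, the process $z^{X_i}$ has drift

$$z^{X_i-1}(1-z)(q_i-r_iz)\le0\ \text{ if }X_i>0,\qquad-r_i(1-z)\le-c_1m\ \text{ if }X_i=0.$$

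It takes values in $[0,1]$, so Dynkin's formula yields

$$\mathbb E\,[I_i(\sigma)-I_i(v)\mid\mathcal F_v]\le1/(c_1m).$$

Whether the round is guarded is $\mathcal F_v$-measurable, so this bound may be multiplied by the probability from Step 2.

*Step 4: summation.* By (8) and Lemma V.5, the part of the cycle after the carousel contributes expected empty time at most $Cme^{-cK}/\Lambda$ on $\mathcal G$. The total expected empty time in a cycle of level $j$ is therefore at most

$$C\Big(\frac{e^{-c2^j}}m+\frac{me^{-cK}}\Lambda+\tau m^{-10}\Big).$$

Cycles occur at rate $1/\tau$, and those of level $j$ at rate at most $1/\tau_j$. By (3),

$$\varepsilon\le\frac{C\Lambda}{m^3}\sum_{j\ge0}8^je^{-c2^j}+\frac{CKe^{-cK}}m+Cm^{-10}\le C\Big(\frac\Lambda{m^3}+\frac{e^{-cK/2}}m\Big).$$

If $\delta m/C_3\ge K_0$, let $K$ be the largest power of 8 not exceeding $\min(\delta m/C_3,\log^2m)$. The theorem follows, since $e^{-c\log^2m}\le m^{-2}$ for large $m$.

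Otherwise $\delta m$ is bounded, and we omit the carousels. The cost is then at most $\kappa^*$. The first bound of Lemma V.5, with $K=K_0$, gives $\varepsilon\le C/m$, which suffices. ∎

Theorems IV.1, IV.5 and V.6 together give the main result.

**Corollary V.7.** *Under (4), $\varepsilon^*(\infty)=\Theta(\Lambda/m^3)$. If two sinks have direct demand between them in both directions, then for all $\delta\ge0$,*

$$c\Big(\frac\Lambda{m^3}+\frac{e^{-C\delta m}}m\Big)\le\varepsilon^*(\delta)\le C\Big(\frac\Lambda{m^3}+\frac{e^{-c\delta m}}m\Big).$$

*In that case $\varepsilon^*(0)=\Theta(1/m)$, and extra cost of order $(\log m)/m$ is necessary and sufficient for loss $O(\Lambda/m^3)$.*

The hypothesis on sinks is mild. If the $T_{ij}$ satisfy the strict triangle inequality, an optimal flow never passes through a station, so every station with $d_i\le0$ is a sink. It then suffices that two such stations exist and that $p_{ij}>0$ for all $i\neq j$.

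## VI. Networks with a Single Sink

With one sink, the whole fleet can be collected at a known place using only efficient arcs. This changes the exponent. In this section $\Lambda$ is fixed, and constants may depend on it.

**Theorem VI.1 (Single sink).** *If the network has exactly one sink and $\Lambda$ is fixed, then for large $m$,*

$$\frac c{m^2\log^2m}\le\varepsilon^*(0)\le\frac{C\log^4m}{m^2}.$$

*Proof.* Put $w=\log^2m$.

*Upper bound.* Number the stations so that the sink is $N$ and every $i<N$ has an efficient arc to some $\pi(i)>i$. These arcs form a tree. Let $n_i$ be the number of stations in the subtree rooted at $i$. Fix $\theta>0$ with $\theta n_i\le\beta^*_{i\pi(i)}$ for all $i<N$.

The timetable has period $m^2/w$, divided into three phases. It issues Poisson orders at rates $\beta^*$, with the following changes.

1. Phase 1 lasts $Nw$. For each $i<N$, at time $iw$ issue $m$ orders from $i$ to $\pi(i)$.
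2. Phase 2 starts at $t_0=Nw$ and lasts $m/(N\theta)$. The rate on each arc $(i,\pi(i))$ is lowered by $\theta n_i$.
3. Phase 3 fills the rest of the period and has no changes.

Define $M$ as before, using the rates in force. By exponential tails, (2) and union bounds, the following hold in a given period with probability at least $1-m^{-10}$:

- Every trip in progress at the start, or begun during the period, ends within a further time less than $w$.
- Every interval of length $w$ contains at most $Cw$ background requests.
- In phase 2, $\|M(t)-M(t_0)\|\le w+\theta(t-t_0)/2$. Here we apply (2) on $[t_0,t_0+kw]$ for $k=1,2,\dots$.
- In phase 3, $M$ stays within $m/(4N)$ of its initial value.

Assume these events. Just after time $iw$, station $i$ is empty and all earlier batches have arrived. Later batches go to stations of higher index. Hence $V_i(t_0)\le Cw$ for $i<N$, and $V_N(t_0)\ge m-Cw$. From $t_0$ on, at most $Cw$ vehicles are on the roads.

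In phase 2, the analogue of (6) for $V$ has an added drift, equal to $\theta$ at each $i<N$ and to $-(N-1)\theta$ at $N$. Let $R'$ be the matrix $R$ for the rates of this phase. Then

$$X(t)\ge x(t)+R'(I(t)-I(t_0)),$$

where $x_i(t)=\theta(t-t_0)/2-Cw$ for $i<N$, and $x_N(t)=m/(2N)-Cw$. Lemma V.2, applied with $x(t_0)$, bounds the empty time in phase 2 by $Cw$.

The phase therefore ends with $X\ge m/(2N)-Cw$. By Lemma V.2 again, phase 3 has no empty time. The expected empty time per period is $O(w)$, so $\varepsilon\le Cw^2/m^2$.

Only efficient arcs are used, so Lemma IV.2 gives $\kappa\le\kappa^*+C\varepsilon$. Here $\kappa^*>0$. Replace the timetable by the empty one with probability $C\varepsilon/\kappa^*$. The cost falls to at most $\kappa^*$, and the loss grows by at most a constant factor.

*Lower bound.* Take a timetable of cost at most $\kappa^*$. We may assume that $\varepsilon\le1/(m^2w)$. By acyclicity, some station $k$ has no incoming efficient arc. Let $h=C_1m^2$, and let $U$ be the event that both of the following hold:

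- During $(u-w,u+h+1]$, no customer is lost and no order with destination $k$ is served.
- Throughout $[u,u+h+1]$, at most $C_4w$ vehicles are heading to $k$.

By Lemma IV.2, the first condition fails with time-averaged probability $O(\varepsilon m^2)=o(1)$. When it holds, the second can fail only if a customer trip or a trip in progress at $u-w$ lasts longer than $w$, or if more than $C_4w$ customers arrive within time $w$. For large $C_4$ these events have probability $o(1)$. Thus $\langle\mathbb P(U^c)\rangle=o(1)$.

Suppose that $U$ holds and $k$ is never empty in $[u,u+h]$. Then the number of customers to $k$ minus the number of requests from $k$ lies in $[-m,m]$. As in Theorem IV.1, this has probability at most $1/2$ for a suitable $C_1$.

Let $\sigma$ be the first time from $u$ on at which $k$ is empty, and put $g=1/(4C_4w\max_{ij}\mu_{ij})$. The probability that a vehicle reaches $k$ in $(\sigma,\sigma+g]$, while at most $C_4w$ are heading there, is at most $1/4$. Hence

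$$\mathbb E\,[I_k(u+h+1)-I_k(u)]\ge g\,\big(\tfrac14-\mathbb P(U^c)\big).$$

Averaging over $u$ and using (3) gives $\varepsilon\ge cg/h\ge c/(m^2w)$. ∎

## VII. Conclusions

In the model of [1], loss of order $1/m$ comes from the use of constant rates, and can be overcome without feedback. Under (4), the open-loop limit is $\Theta(\Lambda/m^3)$. For fixed demand that is positive between all pairs of stations, the classification is complete. At no extra cost the loss exponent is 1 with several sinks and 2 with one sink. With extra cost $O((\log m)/m)$ it is 3, and no budget improves it further.

Several questions remain. Our constants depend on the network, and we make no numerical claim for fleets of a given size. We have not treated spare fleets of size $o(\rho)$, or proved Theorem IV.5 for sinks without direct demand between them. Finally, carousels move a constant fraction of the fleet at once, and our analysis uses exponential travel times and uncongested roads. Other travel time laws, or road capacities, may change the exponent.

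## Supplemental Material

**Proof of Lemma IV.2.** The count $V_i$ changes only when a request to or from $i$ is served, and it stays in $[0,m]$. Hence

$$\sum_j\mathbb E\,[D_{ij}(t)-D_{ji}(t)]=d_it+O\big(m+\mathbb EL(0,t]\big).$$

Multiply by $\phi_i$, sum over $i$, and use $\sum_i\phi_id_i=\Lambda\kappa^*$. This gives the identity. The last claim holds because all reduced costs are nonnegative, and those of inefficient arcs are positive. ∎

**Proof of Lemma IV.3.** Use primes for the new path. The two paths agree up to time $u$. We claim that the following hold before time $t$:

- every original request served on the new path is served on the old one;
- $X'_l\le X_l$ for all $l\ne k$.

We argue by induction over events. A vehicle arriving at $l\ne k$ on the new path carries an original request, so the same arrival occurs on the old path. An original request at $l\ne k$ that is served on the new path finds $X_l\ge X'_l>0$, and is served on both. If it is served only on the old path, then $X_l'=0$ and the inequality persists. Requests at $k$ are served on the old path by hypothesis. Inserted customers can only lower $X'_i$. This proves the claim.

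Trips take positive time, so the new path has no more vehicle arrivals at $i$ in $(u,t]$ than the old one. Let $Q$ be the number of original customers at $i$ in $(u,t]$. The old path serves at most $Q+S$ requests there and has $X_i(t)$ vehicles left. The new path therefore serves at most $Q+S+X_i(t)$ requests at $i$, while it receives $Q+n$ customers. ∎

**Proof of Lemma IV.4.** Let $\theta=\lambda_{ik}h$, and let $Q$ count the customers from $i$ to $k$ in the interval. Given $Q$, the input has the same law under $\mathbb P$ and $\mathbb P'$. Hence $d\mathbb P'/d\mathbb P=(Q)_n/\theta^n$, where $(Q)_n$ is the falling factorial. We have

$$(Q)_n^2=\sum_{l=0}^n\binom nl^2l!\,(Q)_{2n-l},\qquad\mathbb E\,(Q)_r=\theta^r.$$

It follows that

$$\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\sum_{l=0}^n\binom nl^2\frac{l!}{\theta^l}\le e^{n^2/\theta}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

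**Proof of Lemma V.1.** The first two claims follow directly from the formula for $\Phi_b$. Put $x^k=\Phi_b^k(x)$. All these vectors have the same sum. If $x^k_i<b$, then $x^{k-1}_{i-1}<b$. If $x^k_i\le b$, then $x^{k+1}_i\le b$.

Suppose that $x^N_i<b$. The first implication gives $x^{N-k}_{i-k}<b$ for $0\le k<N$. The second then gives $x^N\le b$. Since one entry is strictly below $b$, the sum is less than $Nb$, a contradiction. ∎

**Proof of Lemma V.2.** Choose $z\ge1$ with $\sum_iz_i=\sum_ix_i$ and $\|z-x\|\le\sum_i(1-x_i)^+$. By irreducibility, the range of $R$ is the space of vectors with sum zero, and its kernel is spanned by a positive vector. So there is $f\ge0$ with $Rf=z-x$ and $\Lambda\|f\|\le C\|z-x\|$.

We claim that $F(v):=I(v)-I(u)\le f$ on $[u,t]$. Otherwise, let $\sigma<t$ be the infimum of the times at which this fails. By continuity, $F(\sigma)\le f$. The off-diagonal entries of $R$ are nonpositive, so every $i$ with $F_i(\sigma)=f_i$ satisfies

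$$(x+RF(\sigma))_i\ge(x+Rf)_i\ge1.$$

For these $i$, the hypothesis gives $X_i>0$ on a right neighborhood of $\sigma$, so $F_i$ is constant there. For the other $i$, the strict inequality $F_i<f_i$ persists by continuity. This contradicts the definition of $\sigma$. ∎

**Proof of Lemma V.3.** Put $u=t-W$ and $\ell=m^{1/4}$. For $v\in[u+\ell,t)$, apply (7) on $(v-\ell,v]$ to get

$$-C\nu-C\Lambda\|I(v)-I(v-\ell)\|\le\xi_{ij}(v)\le C\nu.\tag{9}$$

For $u+\ell\le v_0\le v<t$, the upper bound and (6) give

$$X(v)\ge Z(v_0)-C\nu+R(I(v)-I(v_0)).$$

The entries of $Z(v_0)-C\nu$ sum to $s-O(\nu)\ge N$. By Lemma V.2,

$$\Lambda\|I(t)-I(v_0)\|\le C\big(\nu+\|Z(v_0)^-\|\big),\tag{10}$$

where $Z^-$ is the negative part of $Z$.

For $v_0=u+\ell$, the right side is $O(m)$. The interval $[u+\ell,t)$ contains at least $m^{1/4}/2$ disjoint blocks of length $\ell$. On one of them, ending at some $v_1<t$, the increment of $\Lambda I$ is therefore $O(m^{3/4})=O(\nu)$.

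By (9), $\xi(v_1)\ge-C\nu$, and so $Z(v_1)\ge-C\nu$. Applying (10) with $v_0=v_1$ now gives $\Lambda\|I(t)-I(v_1-\ell)\|=O(\nu)$. Finally, let $v\uparrow t$ in (9). ∎

**Proof of Lemma V.4.** By Lemma V.3, just after the round,

$$\xi_{ji}(u)=\mathbf 1\{j=i-1\}\,y_{i-1}+O(\nu),\qquad Z_i(u)=x_i-y_i+y_{i-1}+O(\nu).$$

The term of (7) involving $I$ is nonpositive. Hence $\sum_j\xi_{ji}(t)\le y_{i-1}+C\nu$ on $[u,u+W)$, and (6) gives

$$X(t)\ge x-y-C\nu+R(I(t)-I(u)).$$

Here $x-y\ge0$, and its entries sum to at least $s-Nb-O(\nu)\ge s/2-O(\nu)$. Lemma V.2 yields $\Lambda\|I(u+W)-I(u)\|=O(\nu)$. Substituting this bound into (6) and (7) gives both formulas. ∎

**Proof of Lemma V.5.** Let $\sigma_0=u$. Let $\sigma_{n+1}$ be the first time after $\sigma_n$ at which $\|M-M(\sigma_n)\|\ge B/4$. On $\mathcal G$, Lemma V.3 and (6) give

$$X(v)\ge Z(\sigma_n)-B/4-C\nu+R(I(v)-I(\sigma_n)),\qquad\sigma_n\le v<\sigma_{n+1}\wedge t .$$

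The entries of $Z(\sigma_n)-B/4-C\nu$ sum to $15s/16-O(\nu)\ge N$. By Lemma V.2, each piece contributes at most $Cm$ to $\Delta$. If $Z(u)\ge B/2$, the first piece contributes nothing. This proves the second claim.

Each $M_i$ has total jump intensity at most $C\Lambda$, and $\Lambda\tau=m^2/K\ge m$. By (2),

$$\mathbb P(\sigma_{n+1}-\sigma_n\le\tau\mid\mathcal F_{\sigma_n})\le p:=2Ne^{-cK}.$$

Choose $K_0$ so that $p\le1/2$. The expected number of $n\ge1$ with $\sigma_n<t$ is then at most $\sum_{n\ge1}p^n\le2p$. This gives both bounds in the first claim. ∎
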